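\documentclass{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\opts}{\mathrm{OPT}_{\mathrm{s}}}
\newcommand{\optn}{\mathrm{OPT}_{\mathrm{ns}}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Approximation Schemes for Scheduling Light-trails on Linear Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to serve a given set of transmissions with light-trails on an
$n$ node linear array, using as few wavelengths as possible. Pal and Ranade
showed that $O(c+\log n)$ wavelengths suffice, where $c$ is the congestion.
They left open whether a constant factor approximation exists, and whether
the problem is NP-hard when transmissions may be split. We answer both
questions. For the \emph{splittable} problem and any fixed $\eps>0$, we give a
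polynomial time algorithm that uses at most
$\max\{(1+\eps)\mathrm{OPT},\mathrm{OPT}+1\}$ wavelengths. We also show that
deciding whether three wavelengths suffice is NP-hard. For the
\emph{non-splittable} problem we obtain ratio $2+\eps$, and ratio $1+\eps$ if
the algorithm's light-trails may exceed their capacity by a factor $1+\eps$.
Without extra capacity, no ratio below $3/2$ is possible, even asymptotically,
unless $\mathrm{P}=\mathrm{NP}$. Finally, for all $c\ge1$ we show that the
worst-case number of wavelengths in either variant is
$\Theta\bigl(c+\log n/\log(2+(\log n)/c)\bigr)$.
\end{abstract}

\section{Introduction}

In a light-trail network~\cite{CG}, optical shutters cut each wavelength of a
fiber into segments. A segment, called a light-trail, acts as a shared bus. It
can serve any set of transmissions lying inside it whose bandwidths add up to
at most $1$. Even transmissions with no link in common compete for this
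capacity. Thus a scheduler has to balance long light-trails, which can serve
long transmissions, against short ones, which let a wavelength be reused.

We consider the \emph{stationary} problem on a linear array of $n$ nodes: all
transmissions are known, and the number of wavelengths is to be minimized. In
the splittable variant the bandwidth of a transmission may be divided among
several light-trails, and in the non-splittable variant it may not. We write
$\opts$ and $\optn$ for the two optima. Both are at least the congestion $c$,
the largest total bandwidth through a link. Pal and Ranade~\cite{PR} gave an
algorithm that uses $O(c+\log n)$ wavelengths. Its approximation ratio is
logarithmic, and they raised the possibility of a constant ratio.

Our main result is an approximation scheme. For every fixed $\eps>0$, we
solve the splittable problem in polynomial time with at most
\[
 \max\{(1+\eps)\opts,\ \opts+1\}
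\]
wavelengths (Theorem~\ref{thm:split}). For the non-splittable problem the same
method gives $(1+\eps)\optn$ wavelengths of capacity $1+\eps$, and
$(2+\eps)\optn$ wavelengths of capacity $1$ (Theorem~\ref{thm:nonsplit}).

We also determine how much the congestion says about the optimum. Pal and
Ranade complemented their algorithm with instances that need
$\Omega(c+\log n/\log\log n)$ wavelengths. We show that for all $c\ge1$ the
worst case is
\[
 \Theta\left(c+\frac{\log n}{\log(2+(\log n)/c)}\right)
\]
(Theorem~\ref{thm:cong}). This is $\Theta(\log n/\log\log n)$ for constant
$c$, and $\Theta(\log n/\log\log\log n)$ for $c=\log n/\log\log n$. Hence
neither of the earlier bounds is tight over the whole range.

The two concessions in our schemes, the extra wavelength and the extra
capacity, cannot be removed unless $\mathrm{P}=\mathrm{NP}$. We prove that
deciding whether $\opts\le3$ is NP-hard (Theorem~\ref{thm:hard1}); the
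NP-hardness of the splittable problem was also left open in~\cite{PR}. We
further prove that for every fixed $h$ it is NP-hard to distinguish
$\optn\le2h$ from $\optn\ge3h$ (Theorem~\ref{thm:hard2}). So the
non-splittable problem, unlike Bin Packing, has no asymptotic approximation
scheme unless $\mathrm{P}=\mathrm{NP}$.

Section~\ref{sec:prev} reviews earlier work. Section~\ref{sec:stat} develops
the scheme, and Section~\ref{sec:nonsplit} adapts it to non-splittable
transmissions. Section~\ref{sec:cong} proves the congestion bound and comments
on rings. The hardness results are in Section~\ref{sec:hard}.

\section{Previous Work}
\label{sec:prev}

Light-trails were proposed by Chlamtac and Gumaste~\cite{CG}. Much of the work
on scheduling them uses integer programs or heuristics; see~\cite{PR} for a
survey. To our knowledge, the $O(c+\log n)$ bound of~\cite{PR} is the best
previous guarantee for arbitrary stationary traffic on an array. The algorithm
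behind it keeps transmissions of very different lengths in different
light-trails, and so it can use $\Omega(\log n)$ wavelengths when one is
enough. The same paper shows that the deterministic competitive ratio of the
on-line problem is $\Theta(\log n)$. We do not study the on-line problem.

Diwan, Pal and Ranade~\cite{DPR} view the stationary problem as
\emph{component coloring} of an interval graph: color the vertices with the
fewest colors so that every monochromatic component has size, or weight, at
most a given bound. For \emph{proper} interval graphs they solve the
unweighted and splittable versions exactly, and give a $2$-approximation for
the non-splittable version. Our results need no restriction on the nesting of
intervals. In particular, we obtain a polynomial time approximation scheme for
unweighted component coloring of all interval graphs
(Corollary~\ref{cor:color}).

\subsection{Remarks}

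Several of our tools come from earlier work. The packing in
Lemma~\ref{lem:link}, which alternately removes the intervals reaching
farthest left and farthest right, is a variant of the boxing procedure of
Buchsbaum, Karloff, Kenyon, Reingold and Thorup~\cite{BKKRT} for dynamic
storage allocation. Kumar and Rudra~\cite{KR} applied ideas from that paper to
fiber minimization. Recursion on a middle link and the merging of light-trails
by interval coloring appear in~\cite{PR}, and our lower bound instance in
Section~\ref{sec:cong} is a higher degree version of the binary instance given
there. Lemma~\ref{lem:round} is the forest rounding of Lenstra, Shmoys and
Tardos~\cite{LST}. The use of patterns and of slightly enlarged bins in
Section~\ref{sec:nonsplit} follows Fernandez de la Vega and Lueker~\cite{FL}
and Hochbaum and Shmoys~\cite{HS}.

The main new step is Lemma~\ref{lem:bundle}, which rests on the trade-off in
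Lemma~\ref{lem:tradeoff}. It lets us coarsen an instance to a precision that
depends on the optimum. This precision is low enough for an exponential
dynamic program to run in polynomial time.

\section{The Stationary Problem}
\label{sec:stat}

The array has $n\ge2$ nodes, and its links are numbered $1,\ldots,n-1$. An
\emph{interval} is a set of consecutive links. An instance $R$ consists of $m$
transmissions. Transmission $t$ has an interval $I_t$ as its \emph{extent} and
a rational bandwidth $b_t\in(0,1]$ as its \emph{height}. Several transmissions
may have the same extent. To \emph{split} a transmission is to replace it by
\emph{pieces} with the same extent and the same total height. For a set $S$ of
transmissions, $c_e(S)$ is the total height of those that contain link $e$,
and $c=\max_e c_e(R)$. Logarithms are binary, $\ell=\lceil\log n\rceil$, and
$N\ge n+m$ denotes the size of the input.

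A \emph{light-trail} is an interval carrying transmissions, or pieces, whose
extents it contains and whose total height is at most $1$. A \emph{schedule}
is a collection of light-trails that carries all of $R$. The \emph{load} of a
link is the number of light-trails containing it. Light-trails on one
wavelength must have no common link. Intervals of maximum load $w$ can be
colored greedily with $w$ colors, so the number of wavelengths of a schedule
is simply its maximum load.

We will often use the following consequence of the integrality of network
flows. Suppose items are assigned fractionally to bins, and each bin has an
integer bound on the total of the fractions it receives. Then in polynomial
time we can assign each item whole to a bin that held a part of it, respecting
the same bounds. We refer to this fact as \emph{integrality}.

\subsection{Algorithm Overview}

Let $W$ be the optimum. If $W$ is much larger than $\log n$, we will find a
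schedule that nearly meets the congestion bound. The hard case is
$W=O(\log n)$. A dynamic program solves the problem in time $C^{O(W)}$ times a
polynomial when all heights are multiples of $1/C$. Rounding each height
separately needs $C$ of order $m$, which gives only quasi-polynomial time. We
proceed differently.
\begin{enumerate}
\item \emph{Choose a precision.} Guess $W$. Take $D$ to be about
 $n^{1/(\eps W)}$, and take $C$ polynomial in $D/\eps$. Then $C^{O(W)}$ is
 polynomial in $n$.
\item \emph{Form bundles.} Combine pieces of transmissions into bundles of
 height $1/C$, in such a way that the congestion of each link grows very
 little.
\item \emph{Schedule the bundles} by dynamic programming.
\end{enumerate}
For the analysis, we stretch the light-trails of an optimal schedule so that
they accommodate most of the bundled traffic. What is left has congestion
$O(\eps W/D)$. We will show that traffic of congestion $c'$ needs only
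$O(\log_D n+Dc'+1)$ wavelengths, which here is $O(\eps W+1)$.

Lemmas~\ref{lem:link}--\ref{lem:tradeoff} concern splittable transmissions and
allow arbitrary positive heights. Their schedules are constructed in time
polynomial in the input size and the total height.

\subsection{Schedule Transmissions Sharing a Link}

\begin{lemma}
\label{lem:link}
Suppose all transmissions of $G$ contain a link $z$. Then $G$ has a schedule
in which each link $e$ has load at most $c_e(G)+\sqrt{8c_e(G)}+2$, and load
$0$ if $c_e(G)=0$.
\end{lemma}

\begin{proof}
For $k=1,2,\ldots$, remove from what remains of $G$ a part $A_k$ of total
height $k$ with the leftmost left ends, and then a part $B_k$ of total height
$k$ with the rightmost right ends. Split transmissions where necessary. The
last nonempty part may be short, and later parts are empty. Sort $A_k$ by
decreasing right end and $B_k$ by increasing left end. Cut each sorted part
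into consecutive groups of height $1$, the last possibly short. Give each
group a light-trail equal to the union of its extents. This union is an
interval, since all the extents contain $z$. Clearly unused links have load
$0$.

Fix a link $e\ge z$. Call a group \emph{full} if it has height $1$ and all its
members contain $e$. Call it \emph{partial} if it is not full but some member
contains $e$. There are at most $c_e(G)$ full groups. The members of $A_j$
containing $e$ form a prefix in its sorted order, so $A_j$ has at most one
partial group.

Let $k$ be the first index with $c_e(B_k)<k$. By the choice of $B_k$, nothing
removed after it contains $e$. All groups of $B_1,\ldots,B_{k-1}$ are full,
and $B_k$ has at most $k$ groups. Hence there are at most $2k$ partial groups.
Since $c_e(G)\ge1+\cdots+(k-1)\ge(k-1)^2/2$, we have
$2k\le\sqrt{8c_e(G)}+2$. For $e<z$, exchange the roles of the $A_j$ and the
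$B_j$.
\end{proof}

\subsection{Merge Schedules of All Links}

Let $D\ge2$ and $h$ be integers with $D^h\ge n$. The \emph{level} of a link
$z$ is the largest $j$ such that $D^j$ divides $z$, so $0\le j<h$. Assign each
transmission to the leftmost link of highest level in its extent, and let
$G_z$ be the set assigned to $z$. A \emph{block} of level $j$ consists of the
links strictly between two consecutive multiples of $D^{j+1}$. It has at most
$D-1$ links $z$ of level $j$, and for each of them it contains all the extents
in $G_z$. A link lies in at most one block of each level.

\begin{lemma}
\label{lem:sqrt}
Every set $S$ has a splittable schedule in which each link $e$ has load at
most $c_e(S)+\sqrt{8\ell\,c_e(S)}+2\ell$.
\end{lemma}

\begin{proof}
Take $D=2$ and $h=\ell$, and apply Lemma~\ref{lem:link} to every $G_z$. For a
fixed $e$, at most one $z$ of each level has $c_e(G_z)>0$. Add the bounds for
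these at most $\ell$ sets, and use the Cauchy--Schwarz inequality.
\end{proof}

With a larger $D$ there are fewer levels, but many sets $G_z$ of one level may
reach the same link. We let their outermost parts share a light-trail.

\begin{lemma}
\label{lem:tradeoff}
Let $D\ge2$ and $h$ be integers with $D^h\ge n$. Every set $S$ has a
splittable schedule in which each link $e$ has load at most $h+9D\,c_e(S)$.
\end{lemma}

\begin{proof}
From each $G_z$ remove height $1/(2D)$ with the leftmost left ends, and then
height $1/(2D)$ with the rightmost right ends, stopping if nothing remains.
Each block of level $j$ gets one light-trail spanning it, which carries the
parts removed at its links of level $j$. These have total height at most
$(D-1)/D$. Such light-trails contribute at most $h$ to any load.

Schedule the remainder $G'_z$ of each $G_z$ by Lemma~\ref{lem:link}. Suppose
this puts positive load on $e$, and let $x=c_e(G_z)$. Some member of $G'_z$
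contains $e$. Hence so does every member of one of the two removed parts, and
$x\ge1/(2D)$. The load due to $G'_z$ is therefore at most
\[
 x+\sqrt{8x}+2\le 2x+4\le(2+8D)x\le9Dx .
\]
Summing over $z$ proves the lemma.
\end{proof}

\subsection{Form Bundles}

To cover both variants, we consider \emph{mixed} instances $F\cup S$, in which
transmissions of $S$ may be split and those of $F$ may not. For the splittable
problem $F$ is empty.

Let $C$ be a positive integer. Multiply the heights in $S$ by $C$ and apply
Lemma~\ref{lem:sqrt}. Turn each resulting light-trail into a new transmission,
called a \emph{bundle}, with the same interval and with height exactly $1/C$.
Let $S_C$ be the set of bundles. In the original scale, a bundle holds pieces
of $S$ of total height at most $1/C$, and it contains their extents. Thus any
non-splittable schedule of $F\cup S_C$ gives a schedule of $F\cup S$ with the
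same loads. The next lemma is an approximate converse.

\begin{lemma}
\label{lem:bundle}
Suppose the mixed instance $F\cup S$ has a schedule on $W$ wavelengths, and
the heights in $F$ are multiples of $1/C$. Put
$\Delta=\sqrt{8\ell W/C}+2\ell/C$. Let $\gamma>0$, and let $D\ge2$ and $h$ be
integers with $D^h\ge n$. Then $F\cup S_C$ has a non-splittable schedule whose
number of wavelengths is at most
\[
 W+\Delta/\gamma+h+9D(2\gamma W+\Delta).
\]
\end{lemma}

\begin{proof}
Fix a schedule on $W$ wavelengths. Split the transmissions of $S$ finely
enough that each piece belongs to one bundle and to one light-trail of this
schedule. Fill each bundle up to height $1/C$ with a dummy piece, which has
empty extent and belongs to no light-trail. For a piece $p$, let $b_p$ be its
height, $I_p$ its extent, and $J_p\supseteq I_p$ the extent of its bundle.
Since $c_e(S)\le W$, Lemma~\ref{lem:sqrt} gives, for every link $e$,
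\begin{equation}
\label{eq:excess}
 \sum_{p:\ e\in J_p\setminus I_p} b_p=c_e(S_C)-c_e(S)\le\Delta .
\end{equation}
We modify the schedule so that it carries each piece $p$ with the larger
extent $J_p$. The transmissions of $F$ stay where they are.

\emph{Stretching.} For a light-trail $T$ and a link $e\notin T$, let $f_T(e)$
be the total height of the pieces $p$ of $T$ with $e\in J_p$. For every piece
of $T$ the interval $J_p$ meets $T$, so $f_T(e)$ does not increase as $e$
moves away from $T$. Hence adding to $T$ all links with $f_T(e)>\gamma$ gives
an interval $T^+$. Each piece counted in $f_T(e)$ is counted in
\eqref{eq:excess}, because $I_p\subseteq T$. So replacing every $T$ by $T^+$
raises the load of any link by at most $\Delta/\gamma$.

\emph{Evicting.} Remove from $T^+$ the pieces with $J_p\not\subseteq T^+$. For
each of them, $J_p$ contains the link just to the left or just to the right of
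$T^+$. At those links $f_T\le\gamma$, so the removed pieces have total height
at most $2\gamma$. Let $E$ consist of all removed pieces and all dummy pieces,
each with extent $J_p$. Consider a link $e$. Pieces of $E$ with $e\in I_p$
come from the at most $W$ original light-trails through $e$, and have total
height at most $2\gamma W$. Those with $e\in J_p\setminus I_p$ have total
height at most $\Delta$, by \eqref{eq:excess}. Thus
$c_e(E)\le2\gamma W+\Delta$. Schedule $E$ separately by
Lemma~\ref{lem:tradeoff}.

We now have a schedule of $F\cup S_C$ within the stated bound, in which only
bundles are split. The room that $F$ leaves in each light-trail is a multiple
of $1/C$, and every bundle has height $1/C$. By integrality the bundles can be
assigned whole.
\end{proof}

\subsection{Schedule the Bundles}

\begin{lemma}
\label{lem:dp}
Let $C$ and $w$ be positive integers, and suppose all heights are multiples of
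$1/C$. In time $(3C^2)^w$ times a polynomial, we can find a non-splittable
schedule on at most $w$ wavelengths, or determine that none exists.
\end{lemma}

\begin{proof}
Reject if the congestion exceeds $w$. Otherwise at most $Cw$ transmissions
contain any one link.

Process the transmissions in order of their left ends, and distribute them
into groups. When we process $t$, with leftmost link $e$, call a group
\emph{open} if one of its members contains $e$. We may add $t$ to an open
group, provided the height of the group stays at most $1$. Alternatively we
may start a new group with $t$, provided there are then at most $w$ open
groups.

In a successful run the extents of each group unite to an interval, which we
take as a light-trail. All groups that contain a link $e'$ are open just after
we process the last transmission with left end at most $e'$. So the load is at
most $w$. Conversely, take any non-splittable schedule of load at most $w$.
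Divide the transmissions of each light-trail into connected components, where
two transmissions are adjacent if they share a link. Every member of a
component, except the first, has its leftmost link in an earlier member. At
most $w$ components contain any link. Hence the components are the groups of a
successful run.

A group that has ceased to be open never reopens. So the future of a run
depends only on the following state: for each open group, its height and one
member that reaches farthest right. These members are distinct transmissions
through $e$. The number of states at each step is thus at most
\[
 \sum_{j=0}^{w}\binom{Cw}{j}C^j\le(3C)^wC^w .
\]
We compute the reachable states step by step.
\end{proof}

From now on $1/\delta$ is an integer and $\delta\le1/12$.

\begin{lemma}
\label{lem:middle}
Let $K\ge1$ be given. Suppose the heights in $F$ are multiples of $\delta^2$,
and the mixed instance $F\cup S$ has a schedule on at most $W$ wavelengths,
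where $W$ is an integer with $1/\delta\le W\le K\ell$. Then a schedule on at
most $(1+12\delta)W$ wavelengths can be found in time
$N^{O(1/\delta+K\log(1/\delta))}$.
\end{lemma}

\begin{proof}
We try every integer $W$ in the range and keep the best schedule found. For a
given $W$, set
\[
 h=\lceil\delta W\rceil,\qquad D=2^{\lceil\ell/h\rceil},\qquad
 C=32D^3/\delta^4,\qquad \gamma=\delta/(4D).
\]
Then $D\ge2$, $D^h\ge n$, and the heights in $F$ are multiples of $1/C$. Form
$S_C$, and apply Lemma~\ref{lem:dp} to $F\cup S_C$ with
$w=\lfloor(1+12\delta)W\rfloor$.

We have $h\le2\delta W$ and $\ell\le h\log D\le WD$. Therefore
\[
 \Delta\le W\left(\sqrt{8D/C}+2D/C\right)
 =W\left(\frac{\delta^2}{2D}+\frac{\delta^4}{16D^2}\right)
 \le\frac{\delta^2W}{D}.
\]
The bound of Lemma~\ref{lem:bundle} is now at most
\[
 W+4\delta W+2\delta W+\tfrac92\delta W+9\delta^2W\le(1+12\delta)W .
\]
So the dynamic program succeeds for the $W$ in the statement.

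Since $D\le2^\ell<2n$, the bundles are formed in time polynomial in $N$ and
$1/\delta$. Also $w\le2W$ and $\log D\le1+\ell/(\delta W)$. Hence, for every
$W$ tried,
\[
 w\log(3C^2)=O\bigl(W\log D+W\log(1/\delta)\bigr)
 =O\bigl(\ell/\delta+K\ell\log(1/\delta)\bigr),
\]
which gives the running time.
\end{proof}

\begin{theorem}
\label{thm:split}
Let $0<\eps\le1$. On a linear array, a splittable schedule using at most
$\max\{(1+\eps)\opts,\ \opts+1\}$ wavelengths can be found in deterministic
time $N^{O(\eps^{-2}\log(2/\eps))}$. If all heights are multiples of $1/g$ for
a given integer $g\le N$, the bound is $(1+\eps)\opts$.
\end{theorem}

\begin{proof}
Let $\delta=1/\lceil12/\eps\rceil$ and $W=\opts$. We run the procedures for
the following three cases and return the best schedule found.

\emph{Case 1: $W>\ell/\delta^2$.} Since $c\le W$, Lemma~\ref{lem:sqrt} uses at
most $(1+\sqrt8\,\delta+2\delta^2)W\le(1+\eps)W$ wavelengths.

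\emph{Case 2: $1/\delta\le W\le\ell/\delta^2$.} Apply Lemma~\ref{lem:middle}
with $F=\emptyset$ and $K=\delta^{-2}$.

\emph{Case 3: $W<1/\delta$.} Split each transmission into pieces of height
$1/m$ and a remainder of height less than $1/m$. All remainders fit in one
light-trail spanning the array. By integrality, the other pieces have a
non-splittable schedule on at most $W$ wavelengths. We find one by applying
Lemma~\ref{lem:dp} with $C=m$ and $w=1,\ldots,1/\delta$. This uses at most
$W+1$ wavelengths in all. If the heights are multiples of $1/g$, use $g$ in
place of $m$; then there are no remainders.
\end{proof}

\begin{corollary}
\label{cor:color}
Given an interval graph and an integer $g$, the problem of coloring the graph
with the fewest colors so that every monochromatic component has at most $g$
vertices has a polynomial time approximation scheme.
\end{corollary}

\begin{proof}
We may assume that $g$ is at most the number of vertices. Represent the
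vertices by transmissions of height $1/g$, so that adjacent vertices are
exactly those sharing a link. The monochromatic components of a valid coloring
give light-trails. Conversely, the wavelengths of a non-splittable schedule
give a valid coloring. By integrality, any splittable schedule of this
instance can be made non-splittable with the same light-trails. Now apply
Theorem~\ref{thm:split}.
\end{proof}

\section{The Non-splittable Problem}
\label{sec:nonsplit}

We will treat small transmissions as splittable, and make them whole at the
end by the following rounding~\cite{LST}.

\begin{lemma}
\label{lem:round}
Suppose a set $S$ of transmissions is split among light-trails. In polynomial
time we can assign each transmission whole to a light-trail that held a piece
of it, so that every light-trail receives at most its former height from $S$,
apart from at most one extra transmission.
\end{lemma}

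\begin{proof}
Join each transmission to the light-trails holding a piece of it. If this
bipartite graph has a cycle, alternately add and subtract height along it
until an edge disappears. This preserves the total at every vertex. Repeat
until a forest remains, and root each tree at a light-trail. A transmission of
degree $1$ is already whole, and stays in place. Assign any other transmission
to one of its children. A light-trail has at most one parent, so it receives
at most one such transmission.
\end{proof}

\begin{theorem}
\label{thm:nonsplit}
Fix $0<\eps\le1/2$. On a linear array, each of the following can be found in
deterministic polynomial time:
\begin{enumerate}
\item[(i)] a non-splittable schedule on at most $(1+\eps)\optn$ wavelengths in
 which a light-trail may carry height up to $1+\eps$, where $\optn$ is the
 optimum for capacity $1$;
\item[(ii)] a non-splittable schedule on at most $(2+\eps)\optn$ wavelengths
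 of capacity $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first prove (i). Let $\delta=1/\lceil12/\eps\rceil$ and $W=\optn$. Let $F$
consist of the transmissions of height greater than $\delta$, with their
heights rounded down to multiples of $\delta^2$. The rounded heights are at
least $\delta$. Let $S$ consist of the other transmissions. The mixed instance
$F\cup S$ has a schedule on $W$ wavelengths. In any schedule of it, restoring
the heights of $F$ adds at most $\delta$ to a light-trail, since the
light-trail holds at most $1/\delta$ members of $F$. Applying
Lemma~\ref{lem:round} to $S$ adds at most another $\delta$. So a schedule of
the mixed instance on $(1+\eps)W$ wavelengths is enough for (i).

A \emph{pattern} $\pi$ is a possibly empty multiset of multiples of
$\delta^2$, each at least $\delta$, whose sum $|\pi|$ is at most $1$. Write
$\pi(a)$ for the multiplicity of $a$ in $\pi$. The number $P$ of patterns
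depends only on $\delta$. As before, we run three procedures and keep the best
result.

\emph{Case 1: $W>P\ell/\delta^2$.} Introduce a variable $x_{J,\pi}\ge0$ for
each interval $J$ and pattern $\pi$, and a variable $y_{t,J,\pi}\ge0$ for each
transmission $t$ with $I_t\subseteq J$. Minimize $\lambda$ subject to
\begin{align*}
 \sum_{J,\pi}y_{t,J,\pi}&=1 &&\text{for all }t,\\
 \sum_{t\in F:\ b_t=a}y_{t,J,\pi}&\le\pi(a)\,x_{J,\pi}
   &&\text{for all }J,\pi,a,\\
 \sum_{t\in S}b_t\,y_{t,J,\pi}&\le(1-|\pi|)\,x_{J,\pi}
   &&\text{for all }J,\pi,\\
 \sum_{\pi}\sum_{J\ni e}x_{J,\pi}&\le\lambda &&\text{for all }e.
\end{align*}
Counting the light-trails of a schedule by interval and pattern shows that the
optimum satisfies $\lambda\le W$. Take an optimal solution. For each $\pi$
separately, regard every positive $x_{J,\pi}$ as the height of a transmission
with extent $J$, and apply Lemma~\ref{lem:sqrt}. By the Cauchy--Schwarz
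inequality, the resulting light-trails together have load at most
$W+\sqrt{8P\ell W}+2P\ell\le(1+\eps)W$.

Suppose a light-trail $T$ built for $\pi$ receives the amount $x^T_J$ out of
$x_{J,\pi}$. Assign to $T$ the fraction
$\sum_J y_{t,J,\pi}\,x^T_J/x_{J,\pi}$ of each transmission $t$. Here we omit
the terms with $x_{J,\pi}=0$, for which $y_{t,J,\pi}=0$ as well. Every
transmission is completely assigned, and only to light-trails containing it.
Since $\sum_Jx^T_J\le1$, the light-trail $T$ receives height at most $1-|\pi|$
from $S$, and its fractions of members of $F$ of height $a$ add up to at most
$\pi(a)$. Applying integrality for each $a$ gives a schedule of the mixed
instance.

\emph{Case 2: $1/\delta\le W\le P\ell/\delta^2$.} Apply Lemma~\ref{lem:middle}
with $K=P/\delta^2$.

\emph{Case 3: $W<1/\delta$.} Here we work with the original heights. Round
them up to multiples of $\delta/m$, and divide by $1+\delta$. An optimal
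schedule remains valid, and the new heights are multiples of $1/C$ for
$C=m(1+1/\delta)$. Lemma~\ref{lem:dp}, with $w=1,\ldots,1/\delta$, finds a
schedule on at most $W$ wavelengths. In terms of the original heights, each of
its light-trails carries at most $1+\delta$.

For (ii), apply (i) with $\eps/2$, and replace each light-trail by two copies
of capacity $1$. Its transmissions have total height at most $3/2$, so
First-Fit packs them into the two copies. Indeed, if First-Fit used three
bins, any two of them would together hold more than $1$, and the total would
exceed $3/2$.
\end{proof}

\section{On the Congestion Bound}
\label{sec:cong}

Lemma~\ref{lem:tradeoff} also gives the best possible bound in terms of $c$
and $n$.

\begin{theorem}
\label{thm:cong}
Let $n\ge2$ and $c\ge1$. In both variants, the largest number of wavelengths
needed by an instance of congestion at most $c$ on an $n$ node linear array is
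\[
 \Theta\left(c+\frac{\log n}{\log(2+(\log n)/c)}\right).
\]
A schedule meeting the upper bound can be found in polynomial time.
\end{theorem}

\begin{proof}
Put $x=\ell/c$. Up to constant factors, the claimed bound is
$c+\ell/\log(2+x)$.

For the upper bound, we may allow splitting. Indeed, after
Lemma~\ref{lem:round}, a second copy of each light-trail can take the extra
transmission, and this at most doubles the load. If $x\le1$,
Lemma~\ref{lem:sqrt} uses $O(c)$ wavelengths. If $x>1$, apply
Lemma~\ref{lem:tradeoff} with $D=\lceil\sqrt{2+x}\,\rceil$ and
$h=\lceil\log_Dn\rceil$. Then $h\le1+2\ell/\log(2+x)$ and
$Dc=O(\ell/\sqrt x)=O(\ell/\log(2+x))$, as required.

For the lower bound, let $D=\lceil2+x\rceil$ and
$h=\lfloor\log_D(n-1)\rfloor$. Build a complete $D$-ary tree of depth $h$
whose leaves are the first $D^h$ links. Identify each vertex with the interval
formed by its leaves. For every vertex other than the root, create a
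transmission with that extent and height $1/D$. The congestion is $h/D\le c$.

Consider a splittable schedule on $w$ wavelengths. We walk from the root to a
leaf. At a vertex $v$, if some light-trail contains a child $u$ of $v$ but not
$v$ itself, move to $u$. Otherwise move to any child. Steps of the first kind
identify distinct light-trails, all containing the final leaf, so there are at
most $w$ such steps. At a step of the second kind, the transmissions of the
children of $v$ have total height $1$ and are carried entirely by light-trails
containing $v$. These light-trails contain the final leaf, and the
light-trails through that leaf have total capacity at most $w$. So there are
at most $w$ steps of the second kind as well. Hence $w\ge h/2$.

Another instance, with $\lfloor c\rfloor$ transmissions of height $1$ through
one link, needs $\lfloor c\rfloor$ wavelengths. The worst case is therefore
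$\Omega(c+h+1)$. Finally, $D^{h+1}\ge n$ gives
$h+1=\Omega(\ell/\log(2+x))$.
\end{proof}

\subsection{Remarks}

Consider a ring of $n$ links on which each transmission has a prescribed route
of at most $n/2$ links. Fix a link, and separate the transmissions that use it
from those that do not. Each of the two sets avoids some link, and so is an
instance on a linear array. Its optimum on the array is at most the optimum of
the ring instance, since light-trails can be cut at the avoided link.
Scheduling the two sets on separate wavelengths shows that the upper bounds of
Theorems~\ref{thm:split}, \ref{thm:nonsplit} and~\ref{thm:cong} hold on such
rings with twice as many wavelengths. In particular, both variants have
constant factor approximations there.

\section{Problem Lower Bounds}
\label{sec:hard}

Both reductions start from the NP-hard problem \textsc{Partition}~\cite{GJ}:
given positive numbers $a_1,\ldots,a_k$, with $k\ge2$, decide whether some
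subset has exactly half of the total. We write $a(X)=\sum_{i\in X}a_i$.

\subsection{Splittable Transmissions}

\begin{theorem}
\label{thm:hard1}
On a linear array, with heights given in binary, it is NP-hard to decide
whether $\opts\le3$.
\end{theorem}

\begin{proof}
Scale the $a_i$ to have sum $2s$, where $s=1/100$. From left to right, the
array consists of
\[
 Z_0,\ q_1,\ x_1,\ Z_1,\ q_2,\ x_2,\ Z_2,\ \ldots,\ q_k,\ x_k,\ Z_k,
\]
where $q_i$ and $x_i$ are links and each $Z_i$ is a run of four links. Let
$q_0$ and $q_{k+1}$ denote the first and last links of the array. The
transmissions are as follows.
\begin{itemize}
\item On each link of each $Z_i$ there is a one-link transmission of height
 $1$.
\item A transmission $\rho$ of height $1-s$ spans the array.
\item For $0\le i\le k$, a transmission $\tau_i$ runs from $q_i$ to $q_{i+1}$
 inclusive. Its height is $9/10$ for $i=0$, it is $9/10-2s$ for $i=k$, and it
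 is $4/5$ otherwise.
\item For $1\le i\le k$, there are transmissions $\sigma_i$ of height $1/5$ on
 $\{q_i\}$, $\alpha_i$ of height $a_i$ on $Z_{i-1}\cup\{q_i,x_i\}$, and
 $\beta_i$ of height $a_i$ on $\{x_i\}$.
\end{itemize}
The total height of $\rho$, the $\tau_i$ and the $\sigma_i$ is $k+2-3s$.

Suppose $a(X)=s$. One light-trail spanning the array carries $\rho$ and all
$\alpha_i$ with $i\notin X$. Each $\tau_i$ gets a light-trail $T_i$ equal to
its extent. For $i\in X$, extend $T_{i-1}$ by the link $x_i$ and put
$\alpha_i$ and $\beta_i$ in it. The other $\beta_i$, and the transmissions of
height $1$, get one-link light-trails of their own. Let
$u_i=2a(X\cap\{1,\ldots,i\})\le2s$. Give $1/10-u_i$ of the height of
$\sigma_i$ to $T_{i-1}$, and the remaining $1/10+u_i$ to $T_i$. Then every
$T_i$ carries height exactly $1$, and every link has load $3$.

Conversely, take a schedule of load at most $3$. At most two light-trails
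contain all of $Z_i$, because three such light-trails would be the only ones
meeting $Z_i$ and would have to carry height at least $4$. If two light-trails
spanned the array, they would therefore carry all of $\rho$, $\tau_0$ and
$\tau_k$, whose total height exceeds $2$. So exactly one light-trail $L$ spans
the array. It carries $\rho$ and has room $s$ for everything else.

It follows that $Z_i$ lies in exactly one other light-trail $T_i$, and that
$T_i$ carries height more than $1/2$ from $\tau_i$. Hence $T_i$ contains the
extent of $\tau_i$, and the $T_i$ are distinct. For $1\le i\le k$, the
light-trails through $q_i$ are thus exactly $L$, $T_{i-1}$ and $T_i$. So the
$k+2$ light-trails $L,T_0,\ldots,T_k$ carry $\rho$ and all the $\tau_i$,
$\sigma_i$ and $\alpha_i$.

Let $X=\{i:x_i\in T_{i-1}\}$. For $i\notin X$, only $L$ contains the extent of
$\alpha_i$. Hence $2s-a(X)\le s$. For $i\in X$, the light-trails through $x_i$
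are exactly $L$, $T_{i-1}$ and $T_i$, so they also carry $\beta_i$. Comparing
height with capacity gives
\[
 (k+2-3s)+2s+a(X)\le k+2,
\]
that is, $a(X)\le s$. Thus $a(X)=s$.
\end{proof}

Consequently, for $\eps<1/3$ the term $\opts+1$ cannot be dropped from
Theorem~\ref{thm:split} unless $\mathrm{P}=\mathrm{NP}$.

\subsection{Non-splittable Transmissions}

\begin{theorem}
\label{thm:hard2}
For every fixed integer $h\ge1$, it is NP-hard to distinguish $\optn\le2h$
from $\optn\ge3h$ on a linear array, with heights given in binary. Hence,
unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm always uses at
most $(3/2-\eps)\optn+O(1)$ wavelengths, for any fixed $\eps>0$.
\end{theorem}

\begin{proof}
Let $A=\sum_i a_i$. Form $2k$ items, of sizes $A+a_1,\ldots,A+a_k$ and $k$
copies of $A$. Half of their total is $kA+A/2$, and a subset of the items has
this sum exactly when the \textsc{Partition} instance has a solution. Scale
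the items to have total $2$. Each then lies between $2/(2k+1)$ and $1$, so a
light-trail can carry at most $k$ items.

Take a complete tree with $h$ levels of vertices, in which each internal
vertex has $3hk$ children. Its leaves are the links, and we identify each
vertex with its interval of leaves. For each vertex, create $2k$ transmissions
with that extent and with the item sizes as heights. For fixed $h$ the
instance has polynomial size. If \textsc{Partition} has a solution, two
light-trails per vertex give load $2h$.

Suppose it has no solution, so that the transmissions of any one vertex occupy
at least three light-trails. Assume that some schedule has load less than
$3h$. We walk down from the root. At a vertex $v$, fewer than $3h$
light-trails contain $v$, and they carry fewer than $3hk$ transmissions. So
some child of $v$ has none of its transmissions in these light-trails, and we
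move to that child. Any light-trail used by $v$ or by an ancestor of $v$
contains $v$. Hence the $h$ vertices on the walk use pairwise disjoint sets of
light-trails. This gives $3h$ light-trails through the final leaf, a
contradiction.

The last assertion follows by taking $h$ large enough.
\end{proof}

\section{Conclusions and Future Work}

On a linear array, the splittable problem can be solved in polynomial time to
within a factor $1+\eps$ or one wavelength, whichever is larger, and it is
NP-hard to solve exactly. The worst-case number of wavelengths is now known up
to a constant factor for all $n\ge2$ and $c\ge1$.

For the non-splittable problem without extra capacity, a gap remains between
our ratio $2+\eps$ and our lower bound $3/2$. On rings we lose a further
factor $2$, and it would be useful to reduce it. Our reduction for the
splittable problem uses numbers of high precision, so it does not settle the
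question in~\cite{DPR} about the exact complexity of unweighted component
coloring on interval graphs. Finally, the exponents in our running times grow
with $1/\eps$, and we do not know whether this can be avoided.

\end{document}
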